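# The Limit of Equilibrium Selection by Episodic Hypothesis Testing Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wu (2025) showed that episodic hypothesis testing selects, from a finite set of $\epsilon$-equilibria, those that maximize the minimum utility. We prove that this cannot be sharpened to a computable prediction as $\epsilon\to0$, even for two-player games with rational payoffs. Along one explicit parameter schedule that meets their assumptions, no algorithm approximates the limiting minimum utility to within $1/500$ of the largest absolute payoff. In one fixed game this limit is an uncomputable number. Along every schedule with polynomially related parameters, it is undecidable which of two Pareto-ranked equilibria with the same minimum utility is selected. Our games are degenerate. In nondegenerate two-player games the selected minimum utility converges to the max-min Nash value. Under Schanuel's conjecture, any limiting minimum utility that does not depend on the schedule is computable.

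## 1 Introduction

A theory of equilibrium selection should tell us, from the payoffs, what will be played. Can this always be worked out when the selection is made by a learning rule? We show that it cannot for the max-min selection of Yang and Wu (2025), once the approximation error is sent to zero.

Stochastic stability (Young, 1993) is a standard route from learning to selection. Pradelski and Young (2012) used it to select efficient pure equilibria. Foster and Young (2003) introduced learning by hypothesis testing, which also reaches mixed equilibria, and Jindani (2022) adapted it to select efficient outcomes of repeated games. Yang and Wu (2025) obtained a max-min criterion for general finite games, and Wang and Wu (2026) extended it to Markov games. In these last two papers, players hold beliefs on a grid of mesh $1/M$, play logit responses at temperature $\sigma$, and test their beliefs with tolerance $\tau$. The selected states maximize the minimum transformed utility among the states whose beliefs are accurate to within $\tau$.

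This characterization depends on $(\sigma,\tau,M)$. A refinement of Nash equilibrium would require passing to the limit, and comparable problems suggest that the limit should be hard but computable. Deciding whether a bimatrix game has an equilibrium paying both players a given amount is NP-complete (Gilboa and Zemel, 1989). Several homotopy selections are PSPACE-complete (Goldberg, Papadimitriou and Savani, 2013). Perfect and sequential equilibrium are semialgebraic (Blume and Zame, 1994). Limits of logit equilibria (McKelvey and Palfrey, 1995) are definable in the real exponential field, which is decidable under Schanuel's conjecture (Macintyre and Wilkie, 1996).

We prove two unconditional undecidability results. Theorem 1 concerns the selected minimum utility along one explicit schedule of parameters. Theorem 2 concerns the selected equilibrium along all polynomial schedules. Proposition 1 shows that, under Schanuel's conjecture, no theorem can have both features.

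The idea behind Theorem 1 is as follows. Yang and Wu choose the grid so fine that rounding is hidden by the tolerance. However, the tolerance is a single error budget shared by all coordinates of a belief. In our game, high utility requires one player to spend almost the whole budget on one coordinate. Her other coordinates are then so accurate that she detects the grid on which her opponent's belief lies. Integers become visible to the game, and max-min selection searches through the solutions of a Diophantine equation.

The closest undecidability results we know concern trajectories and basins of the replicator dynamics (Andrade, Frongillo and Piliouras, 2023; Hirota, 2026), where a continuous state simulates a machine over time. Here the process is a finite irreducible Markov chain for each choice of parameters, and only its long-run distribution matters. Encoding arithmetic in mixed strategies goes back to Bubelis (1979) and is central to Daskalakis, Goldberg and Papadimitriou (2009). We also borrow a convexity argument from Hilbert's (1909) solution of Waring's problem.

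## 2 Model and Preliminaries

### 2.1 The Learning Dynamics

There are two players, with finite action sets $A_i$ and payoffs $u_i$. Write $A=A_1\times A_2$, $m=\max_i|A_i|$ and $\|u\|=\max_{i,a}|u_i(a)|$. For a distribution $b$ and a function $h$, let $b(h)$ be the expectation of $h$.

Player $i$ holds a belief $b_i$, which is a distribution on $A_{-i}$ with entries in $\frac1M\mathbb Z$. She plays $\pi_i=\mathrm{Br}_i^\sigma(b_i)$, where $\pi_i(a_i)$ is proportional to $\exp(U_i(a_i,b_i)/\sigma)$ and $U_i$ denotes expected payoff. Her anticipated utility is $U_i(\pi_i,b_i)$. The state $(b,\pi)$ is *consistent* if
$$\|b_i-\pi_{-i}\|_2\le\tau,\qquad i=1,2 .$$
In a consistent state, anticipated and actual utilities differ by $O(\tau)$.

Play proceeds in epochs. After each epoch, player $i$ tests her consistency condition with probability $\gamma_i\in(0,1)$. The test errs with probability at most $\xi^{\bar u}$, where $\bar u$ is a large constant. After a rejection she draws a new belief from a distribution with full support. After an acceptance she does so with probability $\xi^{f_i(U_i(\pi_i,b_i))}$, where $f_i$ is positive and strictly increasing. A state is *stochastically stable* if its stationary probability has a positive limit as $\xi\to0$.

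For two players, the assumptions of Yang and Wu are the following. We read their payoff bound in absolute value.

**Assumption 1.** For a given $\epsilon>0$,
$$\sigma\le\frac{\epsilon}{2\log m},\qquad \tau\le\frac{\epsilon\sigma}{2|A|^{3/2}\|u\|},\qquad M\ge\frac{2m}{\tau}\Big(1+\frac{2\sqrt m\,\|u\|\,|A|}{\sigma}\Big).$$

**Assumption 2.** For each $i$ and each belief $b_{-i}$, some belief $\tilde b_i$ satisfies both $\|\tilde b_i-\mathrm{Br}^\sigma_{-i}(b_{-i})\|_2>\tau$ and $\|\mathrm{Br}^\sigma_i(\tilde b_i)-b_{-i}\|_2>\tau$.

**Theorem A** (Yang and Wu, 2025, Proposition 2 and Theorem 1). *Under Assumption 1, consistent states exist and their strategy profiles are $\epsilon$-Nash equilibria. Under Assumptions 1 and 2, the stochastically stable states are exactly the consistent states that maximize $\min_i f_i(U_i(\pi_i,b_i))$.*

We take $f_1=f_2$. The minimum utility in every stochastically stable state is then the *selected value*
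$$V(\sigma,\tau,M)=\max_{(b,\pi)\text{ consistent}}\ \min_i U_i(\pi_i,b_i).$$

**Definition 1.** A *schedule* for a game is a sequence of triples $(\sigma,\tau,M)$ that eventually satisfies Assumption 1 for some sequence $\epsilon\to0$. It is *$K$-polynomial* if eventually $\tau\le\sigma^{1+1/K}$ and $M\le\sigma^{-K}$.

Along any schedule, $\sigma\to0$, $\tau=o(\sigma)$ and $1/M=O(\tau\sigma)$. Making the bounds in Assumption 1 tight gives $\tau=\Theta(\sigma^2)$ and $M=\Theta(\sigma^{-3})$, which is a $4$-polynomial schedule. As in Theorem A, the limit $\xi\to0$ is always taken first.

### 2.2 Binary Agents

Suppose that a player's action is a vector $a\in\{\pm1\}^r$, and that her payoff against the opposing action $a'$ is
$$\sum_{j=1}^r a_jh_j(a')+w(a').$$
We call the coordinates *agents*, $h_j$ the *field* of agent $j$, and $w$ the *side payment*. The logit weights factor over the agents. Hence, under the response to a belief $b$, the agents are independent and
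$$\mathbb E[a_j]=\tanh\frac{b(h_j)}{\sigma},\qquad U=\sum_j \mathbb E[a_j]\,b(h_j)+b(w),\tag{1}$$
where $U$ is the anticipated utility.

The next lemma, proved in Appendix A, verifies Assumption 2 for all our games.

**Lemma 1.** *Suppose each player's action has a $\pm1$ coordinate whose mean under the response to $b$ is $\tanh(b(\chi)/\sigma)$, for some nonconstant $\pm1$-valued function $\chi$ of the opposing action. Then Assumption 2 eventually holds along every schedule.*

### 2.3 Diophantine Sets

We use the Davis–Putnam–Robinson–Matiyasevich theorem, together with the standard reduction to degree four (Matiyasevich, 1993).

**Theorem B.** *From a program enumerating a set $E\subseteq\mathbb Z^2$, one can compute an integer polynomial $P(k_1,\dots,k_n)$ of degree at most four whose integer roots project onto $E$ in the first two coordinates. In particular, it is undecidable whether such a polynomial has an integer root.*

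We write $\tilde P(k_0,\dots,k_n)=k_0^4P(k_1/k_0,\dots,k_n/k_0)$ for the associated quartic form.

## 3 Uncomputability of the Stochastically Stable Limit

Consider the parameters
$$\sigma=N^{-9},\qquad \tau=(\sigma\ln2)^2,\qquad M=N^{28},\qquad N=2,3,\dots\tag{2}$$
Since $M\tau\sigma\to\infty$, they form a schedule for every game, with $\epsilon=\sqrt\sigma$. Let $V_N$ be the selected value along (2).

**Theorem 1.** *Let $P$ be an integer polynomial of degree at most four. Suppose that $P$ has an integer root and that all its integer roots satisfy $0\le k_1<k_2$. Let $\alpha$ be the supremum of $k_1/k_2$ over these roots. From $P$ one can compute a two-player game with rational payoffs and a positive integer $\Omega$, with $\|u\|\le207\,\Omega$, such that:*

1. *Assumptions 1 and 2 hold along (2) for all large $N$;*
2. *the game has a Nash equilibrium with payoffs $(2\Omega,\Omega)$;*
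3. $\lim_{N\to\infty}V_N=\Omega\alpha$.

**Corollary 1.**

1. *No algorithm approximates $\lim V_N$ to within $\|u\|/500$ on all two-player games with rational payoffs for which the limit exists and Assumption 2 eventually holds.*
2. *In one such game, $\lim V_N$ is an uncomputable real number, and no computable sequence tending to zero bounds $|V_N-\lim V_N|$.*

The games used in part 1 come from Turing machines. If the machine halts, both players receive at least $\Omega-o(1)$ in every stochastically stable state. If it does not, every consistent state leaves some player with at most $o(1)$, although a Nash equilibrium pays both players at least $\Omega$. This loss is a fixed fraction of the payoff range. By Theorem A, no other choice of the functions $f_i$ removes it.

The construction for Theorem 1 is tuned to the value of $\tau$ in (2). The next result needs no such tuning.

**Theorem 2.** *From an integer $K\ge4$ and an integer polynomial $P$ of degree at most four, one can compute a two-player game with rational payoffs and two of its Nash equilibria, $\pi^+$ with payoffs $(1,4)$ and $\pi^-$ with payoffs $(1,2)$, such that the following holds. Along every $K$-polynomial schedule, Assumption 2 eventually holds, and all stochastically stable strategy profiles converge to $\pi^+$ if $P$ has an integer root and to $\pi^-$ otherwise.*

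It is therefore undecidable which equilibrium is selected, in particular under the tight choice of parameters in Assumption 1. Here the two candidates have the same minimum utility. The following proposition, proved in Appendix B, explains these restrictions. A game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support.

**Proposition 1.**

1. *In a nondegenerate two-player game, $V$ converges along every schedule to the maximum of $\min_iU_i$ over Nash equilibria.*
2. *Assume Schanuel's conjecture. There is an algorithm that approximates $\lim V$ to any given precision on all two-player games with rational payoffs in which $V$ has the same limit along every $4$-polynomial schedule.*

Thus degeneracy is necessary in Theorem 1. Under Schanuel's conjecture, Theorem 1 cannot be made independent of the schedule, and the tie in Theorem 2 cannot be removed.

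## 4 Proof of Theorem 1

The proof has three parts. We construct the game, show that every consistent state with nonnegative utilities encodes a root of $P$, and show that every root is encoded by such a state up to a vanishing error. Throughout, the parameters are given by (2) and $N$ is large. Note that $1/M=\sigma^3/N$.

### 4.1 The Game

Both players control binary agents. Every agent named below comes in ten copies with the same field. By (1), the copies are independent and have exactly the same mean.

We read a polynomial in the agents as a function of the action by expanding it and replacing each power $x^r$ with the product of the first $r$ copies of $x$. Its true expectation is then the same polynomial evaluated at the means. Outside expressions of the form $b_i(\cdot)$, an agent's name also denotes its true mean.

In the table, $j$ ranges over $0,\dots,n+1$.

| Agent | Player | Field |
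|---|---|---|
| $d,\ d_*,\ d_j$ | 2 | $0$ |
| $x_j$ | 1 | $(d_j-d)/2$ |
| $y_j$ | 2 | $x_j$ |
| $z_j$ | 1 | $y_j$ |
| $x_*$ | 1 | $d_*$ |
| $y_*$ | 2 | $x_*/\beta$ |
| $c$ | 1 | $5y_*-3$ |
| $g_1$ | 2 | $x_*^2$ |
| $g_2$ | 1 | $g_1$ |
| $g_3$ | 2 | $g_2$ |
| $v$ | 2 | $z_0^9$ |
| $t$ | 2 | $\tilde P(z_0,\dots,z_n)^2+\sum_{i=0}^n z_i^{10}+(z_{n+1}z_2-z_1)^8$ |

Add agents with field zero until each player has $4\ell$ agents, for some integer $\ell\ge1$, and set $\beta=2^\ell$. Let $\Omega$ be an integer at least the sum, over all agents, of the sup norms of their fields. The side payments are
$$w_1=\Omega\big(2-4g_3^2-4t^2-4(4v-3)^2\big),\qquad w_2=\Omega\,(z_{n+1}-3c^2).$$

The chains $x_j,y_j,z_j$ magnify the grid of player 1. Agents $c$ and $g_3$ check that player 2 has exhausted her tolerance. Agents $v$ and $t$ check the equation.

We have $|w_i|\le206\,\Omega$, so $\|u\|\le207\,\Omega$. Lemma 1 applies to $z_0$ and $y_0$, which gives claim 1. For claim 2, let the agents be independent, with $y_*=3/5$, $v=3/4$, $z_{n+1}=1$ and all other means zero. Every field then has expectation zero, so this is a Nash equilibrium. Its payoffs are $(2\Omega,\Omega)$.

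A *character* is a product of a nonempty set of one player's agents. By Parseval's identity, player $i$'s consistency condition is equivalent to
$$\sum_{\chi}\big(b_i(\chi)-\pi_{-i}(\chi)\big)^2\le\bar\tau^2,\qquad \bar\tau:=2^{2\ell}\tau=(\beta\sigma\ln2)^2,\tag{3}$$
where $\chi$ ranges over the opponent's characters. In particular, in a consistent state, an agent $a$ of player $i$ with field $h$ satisfies
$$\sigma\operatorname{artanh}a=b_i(h)=\pi_{-i}(h)+O(\sigma^2).\tag{4}$$

### 4.2 From Consistent States to Roots

Let $\alpha_N$ be the largest value of $k_1/k_2$ over the roots of $P$ in $\{-N,\dots,N\}^n$, or zero if there are none.

**Lemma 2.** $V_N\le\Omega\alpha_N+O(N^{-1/8})$.

*Proof.* It suffices to consider a consistent state in which both anticipated utilities are nonnegative. All implied constants depend only on the game.

**Step 1: the checking agents stay away from $\pm1$.** The sum over agents in (1) is at most $\Omega$, and $b_i(w_i)=\pi_{-i}(w_i)+O(\sigma^2)$. Therefore $g_3^2$, $t^2$ and $(4v-3)^2$ are at most $3/4+o(1)$, and $c^2\le2/3+o(1)$. Hence
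$$|g_3|,\ |t|,\ |4v-3|,\ |c|\ \le\ 0.9.\tag{5}$$

**Step 2: player 2 exhausts her tolerance.** Applying (4) to $c$ gives $y_*=3/5+O(\sigma)$. Since $\operatorname{artanh}(3/5)=\ln2$, applying (4) to $y_*$ gives $x_*=\beta\sigma\ln2+O(\sigma^2)$. The character $\chi_*:=x_*^2$ therefore has true mean $\bar\tau+O(\sigma^3)$.

On the other hand, applying (4) to $g_3$, $g_2$ and $g_1$ in turn gives
$$g_2=O(\sigma),\qquad g_1=O(\sigma^2),\qquad b_2(\chi_*)=\sigma\operatorname{artanh}g_1=O(\sigma^3).$$
So $\chi_*$ alone contributes $\bar\tau^2-O(\sigma^5)$ to (3). Every other character $\chi$ of player 1 must then satisfy
$$b_2(\chi)=\pi_1(\chi)+O(\sigma^{5/2}).\tag{6}$$

**Step 3: the grid becomes visible.** By (4) and (5), the field of $t$ has true mean $O(N^{-9})$. This mean is a sum of nonnegative terms, so
$$z_j=O(N^{-9/10})\ \ (j\le n),\qquad \tilde P(z_0,\dots,z_n)=O(N^{-9/2}),\qquad z_{n+1}z_2-z_1=O(N^{-9/8}).\tag{7}$$
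The field of $x_j$ is integer-valued, so $k_j:=M\,b_1\big((d_j-d)/2\big)$ is an integer. By (1), $\operatorname{artanh}x_j=k_j\sigma^2/N$.

Fix $j\le n$. Equation (4) gives $y_j=\sigma\operatorname{artanh}z_j+O(\sigma^2)$. The sharper estimate (6) then gives
$$x_j=\sigma\operatorname{artanh}y_j+O(\sigma^{5/2})=\sigma^2\operatorname{artanh}z_j+O(\sigma^{5/2}).$$
Together with (7), this yields
$$k_j=N\operatorname{artanh}z_j+O(N\sqrt\sigma)=Nz_j+O(N^{-17/10}),\qquad k_j=O(N^{1/10}).\tag{8}$$

**Step 4: the integers form a root.** By (4), $\operatorname{artanh}v=(Nz_0)^9+O(\sigma)$. By (5), $v\in[0.525,0.975]$, so $(Nz_0)^9\in[0.5,2.3]$. Thus (8) forces $k_0=1$. By (7) and (8),
$$P(k_1,\dots,k_n)=N^4\tilde P(z_0,\dots,z_n)+O(N^{3/10-17/10})=o(1).$$
The left side is an integer, so it is zero. In particular, $k_2\ge1$ and $k_1/k_2\le\alpha_N$. The last estimate in (7), together with (8), gives $z_{n+1}=k_1/k_2+O(N^{-1/8})$.

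Finally, every field of player 2 has believed value $O(\sigma)$. For $g_3$, $v$ and $t$ this follows from (5). For her other agents it follows from (4), since $d$, $d_*$ and all $d_j$ have mean zero, which makes $x_*$ and all $x_j$ of order $\sigma$. By (1),
$$U_2\le\Omega z_{n+1}+O(\sigma)\le\Omega\alpha_N+O(N^{-1/8}).\qquad\square$$

### 4.3 From Roots to Consistent States

**Lemma 3.** *For each integer root $(k_1,\dots,k_n)$ of $P$, we have $\liminf_N V_N\ge\Omega k_1/k_2$.*

*Proof.* Implied constants may now depend on the root. Put $k_0=1$ and $k_{n+1}=\lfloor N\operatorname{artanh}(k_1/k_2)\rfloor$. We construct $Mb_1$ and $Mb_2$ as integer vectors with sum $M$, and check nonnegativity afterwards.

**Step 1: choosing the beliefs.** Adding a character $\chi$ to the vector $Mb_i$ preserves its sum. It raises $Mb_i(\chi)$ by $2^{4\ell}$ and leaves the other characters unchanged. Thus, from any starting vector, the believed values of the characters can be set independently, each to within $O(1/M)$ of any target.

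Start both vectors with mass $M$ on the action whose coordinates are all $+1$. In $Mb_1$, for each $j$, add $k_j$ at that action and subtract $k_j$ at the action that differs from it only in the first copy of $d_j$. Now $Mb_1(d)=M$ and $Mb_1(d_j)=M+2k_j$. Lower all these values by a common multiple of $2^{4\ell}$ so that $Mb_1(d)=O(1)$. Then
$$b_1\big((d_j-d)/2\big)=k_j/M,\qquad b_1(d_j)=O(N/M)=O(\sigma^3).$$
Next, with $\delta=\sigma/\sqrt N$, set
$$b_1(d_*)=\sigma\operatorname{artanh}\big((1-\delta)\beta\sigma\ln2\big)+O(1/M),\qquad b_2(\chi_*)=O(1/M).$$

Set every remaining character to within $O(1/M)$ of its true mean. This is not circular. Process the agents with field zero first, and the others in the order of the table. Each field involves only earlier agents, and the true mean of a character is known once its last agent has been processed.

**Step 2: computing the means.** Equation (1) gives $z_j=\tanh(k_j/N+O(\sigma))$ for every $j$. Hence $z_j=k_j/N+O(N^{-3})$ for $j\le n$, and $z_{n+1}=k_1/k_2+O(1/N)$. The three terms in the field of $t$ have means $O(N^{-12})$, $O(N^{-10})$ and $O(N^{-16})$. Therefore $t\to0$, and also $v\to\tanh1$.

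Further, $x_*=(1-\delta)\beta\sigma\ln2+O(\sigma^2/N)$. So $y_*=3/5+O(\delta)$ and $c\to0$. Lastly, $g_1=O(\sigma^2/N)$, $g_2=O(\sigma/N)$ and $g_3=O(1/N)$.

**Step 3: checking consistency.** Player 1's error on $d_*$ is $(1+o(1))\beta\sigma^2\ln2$, and her other errors are $O(\sigma^3)$. Since $\beta\ln2>1$, she satisfies (3).

Player 2's error on $\chi_*$ has absolute value $\bar\tau\,(1-2\delta+O(\sigma/N))$, and her other errors are $O(1/M)$. Her sum in (3) is therefore
$$\bar\tau^2\big(1-4\delta+O(\sigma/N)\big)<\bar\tau^2 .$$

All means stay away from $\pm1$, so the entries of $\pi_1$ and $\pi_2$ are bounded below by a positive constant. The constructed beliefs lie within $\tau$ of these strategies, so their entries are positive. We have obtained a consistent state.

All believed fields in this state are $O(\sigma)$. By (1),
$$U_1\to\Omega\big(2-4(4\tanh1-3)^2\big)>\Omega,\qquad U_2\to\Omega k_1/k_2.\qquad\square$$

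Lemmas 2 and 3 give claim 3 and complete the proof of Theorem 1.

*Proof of Corollary 1.* Given a Turing machine, let $E$ consist of $(0,1)$ and all pairs $(j-1,j)$, $j\ge1$, such that the machine halts within $j$ steps. Apply Theorems B and 1. The limit is $\Omega$ if the machine halts and $0$ otherwise. Since $\|u\|/500<\Omega/2$, an approximation would decide the halting problem.

For part 2 we use Specker's (1949) construction. Enumerate an undecidable, computably enumerable set $S$ of positive integers. Let $E$ list the numerators and denominators of the resulting partial sums of $\alpha=\sum_{i\in S}2^{-i}$. This number is uncomputable. Suppose $|V_N-\Omega\alpha|\le r_N$ for a computable sequence $r_N\to0$. By Lemma 2, for some constant $C$ and all large $N$,
$$\alpha_N\le\alpha\le\alpha_N+(r_N+CN^{-1/8})/\Omega .$$
Since $\alpha_N$ is computable from $N$, this would make $\alpha$ computable. $\square$

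## 5 Proof of Theorem 2

In this game the worse-off player anticipates more utility when her belief is less accurate. Selection therefore pushes her belief to the outermost sphere of grid points that passes the test. We encode $P$ in the higher-order terms of her utility on that sphere.

### 5.1 Prescribing the Anticipated Utility

Let $J=2(n+15)+1$ and $H=\{k\in\mathbb R^J:\sum_jk_j=0\}$. Split all coordinates but the last into pairs. Four of the pairs are *spare*. The differences within the other $n+11$ pairs are linear forms on $H$, which we name $p,q,x_0,\dots,x_n,y_1,\dots,y_8$. With $W=100J$, define
$$Q_1=Wp^2-J\|k\|_2^2-\sum_{i=1}^4y_i^2-W\sum_{i=5}^8y_i^2,\qquad Q_2=p^2-2q^2-x_0^2,$$
$$G^-=-Q_1^2-Q_2^2-x_0^6,\qquad G^+=G^-+x_0^8-2\tilde P(x_0,\dots,x_n)^2 .$$
Both $G^+$ and $G^-$ are even polynomials, and both are nonpositive where $|x_0|\le1$. Put $\varphi(x)=x\tanh x$ and $D=8K^2$.

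**Lemma 4.** *One can compute finite lists $\mathcal L^+$ and $\mathcal L^-$ of rational vectors in $H$, rational numbers $\Gamma,\gamma>0$, and a polynomial $\rho(x)=x+O(x^2)$, such that, as $k\to0$ in $H$,*
$$F^\pm(k):=\sum_{\lambda\in\mathcal L^\pm}\varphi(\langle\lambda,k\rangle)=\Gamma\big(\rho(\|k\|_2^2)+\gamma G^\pm(k)\big)+O(\|k\|_2^{D+2}).$$

*Proof.* We follow Hilbert (1909). Let $\mathcal V$ be the space of even polynomials on $H$ with degree at most $D$ and no constant term. Let
$$T_\lambda=\sum_{j=1}^{D/2}c_j\langle\lambda,k\rangle^{2j}$$
be the Taylor polynomial of $\varphi(\langle\lambda,k\rangle)$. The $c_j$ are the odd-order Taylor coefficients of $\tanh$, so they are nonzero rationals and $c_1=1$.

The $T_\lambda$ span $\mathcal V$. Indeed, if a linear functional vanishes on all of them, scaling $\lambda$ shows that it vanishes on each power $\langle\lambda,k\rangle^{2j}$, and these powers span $\mathcal V$.

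For a standard Gaussian vector $\lambda$ in $H$,
$$\mathbb E\,T_\lambda=\sum_jc_j(2j-1)!!\,\|k\|_2^{2j}=:\rho(\|k\|_2^2).$$
This polynomial lies in the interior of the convex cone generated by the $T_\lambda$ with rational $\lambda$. Otherwise some nonzero functional would be nonnegative on that cone and nonpositive at $\mathbb E\,T_\lambda$. By continuity and the full support of the Gaussian, it would vanish on every $T_\lambda$, a contradiction.

So for small rational $\gamma>0$, both polynomials $\rho(\|k\|_2^2)+\gamma G^\pm$ lie in the cone. They are rational, and hence are nonnegative rational combinations of its generators. Multiply by a common denominator $\Gamma$ and repeat each vector according to its coefficient. Exhaustive search finds such data. $\square$

### 5.2 The Game

Player 2 chooses a *block* $s\in\{\pm1\}$ and an index $j\in\{1,\dots,J\}$. Player 1 has an agent $c$ with field $s$. For each $\lambda\in\mathcal L^\pm$ she also has an agent with field $\lambda_j\mathbf 1\{s=\pm1\}$. She has no side payment. Player 2's payoff is $cs+c+2$.

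Let $\pi^\pm$ be the profile with $c=s=\pm1$ and everything else uniform. These are Nash equilibria with payoffs $(1,4)$ and $(1,2)$. Lemma 1 applies to $c$ and $s$.

Fix a $K$-polynomial schedule and put $\theta=1/(M\sigma)$, so that $\theta\to0$. Let $k^\pm$ be the orthogonal projection onto $H$ of the restriction of $Mb_1$ to block $\pm1$. Player 2's response is always uniform within each block, so consistency implies $\|k^\pm\|_2\le M\tau$. By (1),
$$U_1=b_1(s)\tanh\frac{b_1(s)}\sigma+\sigma F^+(\theta k^+)+\sigma F^-(\theta k^-).\tag{9}$$
We have $\|\theta k^\pm\|_2\le\tau/\sigma\le\sigma^{1/K}$ and $\theta\ge\sigma^K$. The remainder in Lemma 4 is therefore $o(\theta^8)$, uniformly over consistent states.

In these states $U_1\le1+o(1)$. Also $U_2\ge2-\sigma$, because $x\tanh(x/\sigma)\ge|x|-\sigma$. So the stochastically stable states are the consistent states that maximize (9).

### 5.3 The Outermost Sphere

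Suppose that $b_1$ is supported on one block, where $Mb_1=\nu\in\mathbb Z^J$, and put $k=\nu-(M/J)\mathbf 1$. If player 2 gives probability $\eta$ to the other block, then
$$\|b_1-\pi_2\|_2^2=\|k\|_2^2/M^2+2\eta^2/J .$$
Always $\eta\ge\eta_0:=1/(1+e^{2/\sigma})$, with equality when $b_2$ is certain that $c$ matches the block of $b_1$. A consistent belief $b_2$ of this kind exists: condition $\pi_1$ on that value of $c$ and round to the grid, which moves it by $O(\eta_0+1/M)=o(\tau)$.

Hence, in either block, $b_1$ belongs to a consistent state exactly when
$$\|k\|_2^2\le M^2(\tau^2-2\eta_0^2/J)=M^2\tau^2-o(1).\tag{10}$$
Any integer vector $\nu$ with sum $M$ that satisfies (10) is positive, so it defines a belief.

The number $\|k\|_2^2=\sum_j\nu_j^2-M^2/J$ lies in the progression $M-M^2/J+2\mathbb Z$. Let $r$ be the largest member of this progression that is at most the bound in (10). Then $r>M^2\tau^2-3$, so $r\to\infty$. Note that $Jr$, $Q_1(k)$ and $Q_2(k)$ are integers.

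**Lemma 5.** *Fix integers $x_1,\dots,x_n$. Far enough along the schedule, some $\nu\in\mathbb Z^J$ with sum $M$ realizes these values and has $\|k\|_2^2=r$, $Q_1=Q_2=0$ and $x_0=1$.*

*Proof.* The positive values of $p$ in solutions of $p^2-2q^2=1$ are $1,3,17,99,\dots$, and their successive ratios are below $6$. Choose a solution with $r/100\le p^2<0.36\,r$. Write $Wp^2-Jr=WY+Y'$ with integers $Y\ge0$ and $0\le Y'<W$. By the four-square theorem, choose $y$ with $\sum_{i\le4}y_i^2=Y'$ and $\sum_{i\ge5}y_i^2=Y$. Since $Y\le p^2$, the squares of all prescribed differences sum to at most $0.9\,r+O(1)$.

Give a pair with prescribed difference $e$ the entries $\lfloor M/J\rfloor+\lceil e/2\rceil$ and $\lfloor M/J\rfloor-\lfloor e/2\rfloor$. Use $e=0$ for the spare pairs, and let the last coordinate make the sum $M$. Then $\|k\|_2\le\sqrt{0.45\,r}+O(1)$, so $r-\|k\|_2^2$ is a positive even integer. Write it as $2(e_1^2+\dots+e_4^2)$, and add $(e_i,-e_i)$ to the $i$th spare pair. This raises $\|k\|_2^2$ to $r$ and changes none of the named forms. $\square$

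### 5.4 The Stochastically Stable States

Put $B=\tanh(1/\sigma)+\sigma\Gamma\rho(\theta^2r)$. If $b_1$ is supported on block $s$, then (9) gives
$$\frac{U_1-B}{\sigma\Gamma}=\rho(\theta^2\|k\|_2^2)-\rho(\theta^2r)+\gamma G^s(\theta k)+o(\theta^8).\tag{11}$$
By Lemma 5, block $-1$ contains a consistent state at which (11) equals $-\gamma\theta^6+o(\theta^8)$. We compare all consistent states with this one.

Suppose first that $b_1$ gives positive mass to both blocks, with mass $\mu\ge1/M$ on the lighter one. The first term of (9) is at most $(1-2\mu)\tanh(1/\sigma)$. The lighter block has $\|k\|_2\le M\min(\mu,\tau)$, so it contributes $O(\mu\tau/\sigma)=o(\mu)$. The heavier block contributes at most $\sigma\Gamma\rho(\theta^2r)+O(\sigma\theta^2)$, and $\sigma\theta^2=\theta/M=o(\mu)$. Hence $U_1\le B-1/M$. This is not maximal, since $\sigma\theta^6=o(1/M)$.

So a maximizer is supported on one block. It has three further properties.

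- It has $\|k\|_2^2=r$. Otherwise $\|k\|_2^2\le r-2$, and (11) is at most $-\theta^2+o(\theta^8)$.
- It has $Q_1(k)=Q_2(k)=0$. Otherwise (11) is at most $-\gamma\theta^4+o(\theta^8)$.
- It has $x_0=\pm1$. Indeed, $Q_1=0$ forces $p\ne0$. Then $Q_2=0$ forces $x_0\neq0$, because $\sqrt2$ is irrational. If $|x_0|\ge2$, then (11) is at most $-32\gamma\theta^6+o(\theta^8)$.

At a state with these properties, (11) equals
$$-\gamma\theta^6+o(\theta^8)+\begin{cases}\gamma\theta^8\big(1-2P(x_0x_1,\dots,x_0x_n)^2\big),&s=+1,\\[2pt] 0,&s=-1.\end{cases}$$

If $P$ has no integer root, the term for $s=+1$ is at most $-\gamma\theta^8$, so every maximizer lies in block $-1$. If $P$ has a root, Lemma 5 makes that term equal to $\gamma\theta^8$, so every maximizer lies in block $+1$.

In either case, the means of $c$ and $s$ converge to the selected block, and all other agents have mean $O(\tau/\sigma)$. The strategy profile therefore converges to $\pi^-$ in the first case and to $\pi^+$ in the second. $\square$

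## 6 Concluding Remarks

For fixed parameters, episodic hypothesis testing selects by a simple finite maximization. In general, that description has no computable counterpart in the limit. The obstruction comes from the interaction of the belief grid with the boundary of the test, and a grid as fine as Assumption 1 requires does not remove it.

Several cases remain open. We prove that the selected *value* is uncomputable only along (2). For the tight choice in Assumption 1, we prove undecidability only of the selected *equilibrium*. Our results do not cover superpolynomially fine grids. Our games are also large, and we do not know how many actions are needed.

## References

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). No-regret learning in games is Turing complete. *ACM Conference on Economics and Computation*.

Berarducci, A. and Gallinaro, F. (2026). On the elementary theory of the real exponential field. arXiv:2603.08365.

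Blume, L. E. and Zame, W. R. (1994). The algebraic geometry of perfect and sequential equilibrium. *Econometrica*, 62.

Bubelis, V. (1979). On equilibria in finite games. *International Journal of Game Theory*, 8.

Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39.

Foster, D. P. and Young, H. P. (2003). Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior*, 45.

Gilboa, I. and Zemel, E. (1989). Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior*, 1.

Goldberg, P. W., Papadimitriou, C. H., and Savani, R. (2013). The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation*, 1.

Hilbert, D. (1909). Beweis für die Darstellbarkeit der ganzen Zahlen durch eine feste Anzahl $n$-ter Potenzen. *Mathematische Annalen*, 67.

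Hirota, D. (2026). When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Jindani, S. (2022). Learning efficient equilibria in repeated games. *Journal of Economic Theory*, 205.

Macintyre, A. and Wilkie, A. J. (1996). On the decidability of the real exponential field. In *Kreiseliana*. A K Peters.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

McKelvey, R. D. and Palfrey, T. R. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10.

Pradelski, B. S. R. and Young, H. P. (2012). Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75.

Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic*, 14.

von Stengel, B. (2002). Computing equilibria for two-person games. In *Handbook of Game Theory*, vol. 3. Elsevier.

Wang, H. and Wu, M. (2026). How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

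Yang, R. and Wu, M. (2025). Learning with episodic hypothesis testing in general games: A framework for equilibrium selection. arXiv:2507.23149.

Young, H. P. (1993). The evolution of conventions. *Econometrica*, 61.

## Appendix A: Proof of Lemma 1

Choose three grid beliefs, with $b(\chi)=-1$, $|b(\chi)|\le1/M$ and $b(\chi)=1$. Since $M\sigma\to\infty$, the means of the given coordinate under their responses tend to $-1$, $0$ and $1$. Eventually the three beliefs are pairwise more than $2\tau$ apart, and so are their responses. Each of the two requirements in Assumption 2 then excludes at most one of the three beliefs. $\square$

## Appendix B: Proof of Proposition 1

We first record a rounding estimate like the one in Yang and Wu's proof of their Proposition 2. Suppose that two real-valued beliefs are consistent with tolerance $\tau/2$. Rounding to the grid moves each belief by at most $m/M$ in $\ell_1$. The logit map is $1/\sigma$-Lipschitz in the payoff vector, so each response moves by at most $m^{3/2}\|u\|/(M\sigma)$ in $\ell_2$. Under Assumption 1, these two bounds sum to at most $\tau/2$. The rounded state is therefore consistent, and its utilities have changed by $O(\tau)$.

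**Part 1.** Limit points of consistent strategy profiles are Nash equilibria, which gives the upper bound. For the lower bound, the rounding estimate shows that it suffices to approximate each Nash equilibrium by exact logit fixed points.

In a nondegenerate game, the supports of an equilibrium have equal size and coincide with the best-response sets. The indifference and normalization equations on these supports are nonsingular (von Stengel, 2002). Fix an action $a_i^0$ in each support, and put $\Delta_i(a)=U_i(a,\pi_{-i})-U_i(a_i^0,\pi_{-i})$. The logit equations consist of normalization together with
$$\Delta_i(a)=\sigma\ln\frac{\pi_i(a)}{\pi_i(a_i^0)}\quad\text{on the support},\qquad \pi_i(a)=\pi_i(a_i^0)\,e^{\Delta_i(a)/\sigma}\quad\text{off it}.$$
Off the support, $\Delta_i(a)<0$ near the equilibrium. Extending the exponential terms by zero for $\sigma\le0$ thus gives a $C^1$ system whose Jacobian in $\pi$ is nonsingular at $\sigma=0$. The implicit function theorem provides the required fixed points.

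**Part 2.** Let $\bar V(\sigma)$ be the largest minimum utility over real-valued beliefs that are consistent with tolerance $\sigma^2$. For $\sigma=1/N$ with $N$ large, the rounding estimate gives
$$V(\sigma,\sigma^2,N^4)\le\bar V(\sigma)\le V(\sigma,2\sigma^2,N^4)+o(1).$$
The same holds along any sequence $\sigma\to0$, with $M=\lfloor\sigma^{-4}\rfloor$. Both outer terms follow $4$-polynomial schedules, so $\lim V=\lim_{\sigma\to0}\bar V(\sigma)$.

For rational $r$, the statement "$\bar V(\sigma)>r$ for all sufficiently small $\sigma$" is a first-order sentence about the real exponential field, and it can be computed from the game. If it is true then $\lim V\ge r$, and otherwise $\lim V\le r$. Under Schanuel's conjecture such sentences are decidable (Macintyre and Wilkie, 1996; see also Berarducci and Gallinaro, 2026). Bisection now approximates the limit. $\square$
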